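# An Exact Indexability Criterion for Joint Opportunistic Scheduling in Two-Cell Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under cell breathing, two adjacent cells serve a near user and a far user together and learn both channels from ARQ feedback. Murugesan and Schniter conjectured that the resulting finite horizon restless bandit project is indexable, and described its index in part under that assumption. We settle the conjecture for independent, identical two-state channels whose ON-to-ON and OFF-to-ON probabilities $p$ and $r$ satisfy $0<r<p<1$. The project is indexable at every horizon if and only if $r\le(1-p)^2(1+p)/(1-p+p^2)$. When $p+r\le1$, we also obtain a necessary and sufficient condition for each individual horizon. In the indexable region we compute the index on a set of states that includes all those in which the pair's last joint feedback contained an ACK.

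# 1 Introduction

A base station that schedules opportunistically needs to know which users have good channels. When the channels have memory, the ARQ feedback already sent for error control supplies part of this knowledge. For an isolated cell with identical, positively correlated two-state channels, the greedy policy is optimal [1]. Adjacent cells, however, interfere, and their decisions must be coordinated.

In [2], Murugesan and Schniter study two cells coordinated by *cell breathing*, in which a near user of one cell is always served together with a far user of the other. They show that greedy scheduling is optimal when one cell dictates the near/far pattern, or when the pattern is fixed in advance. For the unconstrained system, they treat each near-far pair as a restless bandit project in the sense of Whittle [3]. Their results for that system, Propositions 11 and 12 of [2], assume that this project is *indexable*. Indexability itself is conjectured from simulations [2, Claim 10]. This leaves the following question: *For which channels is a pair of jointly scheduled users indexable?*

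Later work answers related questions. In [4], Liu and Zhao prove indexability and compute the index for a single two-state channel over an infinite horizon. Finite horizon indices for two-state projects are studied in [5]. A pair of channels has three hidden states, namely the number of channels that are ON, and a two-dimensional belief. For multi-state projects observed upon activation, Liu [6] proves indexability when the discount factor is at most $1/2$. In [7], Meshram, Krishna and Kaza give sufficient conditions for discounted three-state projects by means of Lipschitz bounds. These results do not cover the undiscounted, finite horizon pair of [2], and we know of no earlier resolution of the conjecture.

Let $p$ and $r$ be the ON-to-ON and OFF-to-ON probabilities, with $0<r<p<1$. For a horizon $t\ge3$, consider the condition
$$p+r+(2p-1)\,pr\,\bigl(1+p^2+\dots+p^{2(t-3)}\bigr)\le1. \tag{$C_t$}$$
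We prove the following.

(a) The project is always indexable at horizons 1 and 2. It is indexable at a horizon $t\ge3$ whenever $(C_t)$ holds.

(b) If $p+r\le1$, then $(C_t)$ is also necessary.

(c) If $p+r>1$, indexability fails at every sufficiently large horizon.

Together these give indexability at all horizons exactly when
$$r\le\frac{(1-p)^2(1+p)}{1-p+p^2}. \tag{1}$$
Thus the conjecture is true whenever $p\le1/2$, and it is false already at horizon 3 whenever $p+r=1$. In the region (1), the conditional results of [2] become unconditional. We also replace the bounds of [2] on the index by exact formulas on a large set of states.

Testing indexability through right derivatives in the subsidy is standard; see [6]. Weighted measures of work appear in Niño-Mora's theory [8]. Our sufficiency proof combines these ideas with a particular signed weight, which we control through a time-reversal inequality for the excursions of the channel pair.

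The paper is organized as follows. Section 2 sets up the problem. Section 3 constructs violations of indexability. Section 4 proves the matching positive result and the criterion (1). Section 5 computes the index, and Section 6 concludes.

# 2 Problem Setup

## 2.1 Channel Model

The channels of the users are independent ON/OFF Markov chains. A channel is ON with probability $p$ if it was ON in the previous control interval, and with probability $r$ if it was OFF. Throughout, $0<r<p<1$. Put
$$q=1-p,\qquad \rho=p-r,\qquad \omega=\frac{r}{q+r},\qquad n_k=\sum_{i=0}^{k-1}p^{2i},\qquad n_\infty=\frac1{1-p^2},$$
with $n_0=0$. The stationary ON probability $\omega$ lies in $(r,p)$. The belief $y$ that an unobserved channel is ON evolves to $T(y)=\omega+\rho(y-\omega)$.

## 2.2 Scheduling Problem

We consider the single project problem of [2, Section 5]. A project is a near-far pair. If it is *active* in a control interval, both users are served, the reward is the number $X\in\{0,1,2\}$ of ON channels, and the feedback reveals both channel states. If it is *passive*, nothing is observed and the reward is a subsidy $W\in\mathbb R$. The objective is the expected total reward over the $t$ remaining intervals.

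## 2.3 Formal Problem Definition

*State*: The state is the pair of beliefs $\pi=(\pi_1,\pi_2)\in[0,1]^2$, on which $T$ acts coordinatewise. We write $|\pi|=\pi_1+\pi_2$, and $P_\pi$, $\mathrm E_\pi$ for the law of $X$ and its expectation. Let $e_0=(0,0)$, $e_1=(1,0)$ and $e_2=(1,1)$. Up to exchanging the users, the state following $j$ ACKs is $b_j=Te_j$.

*Net reward*: Let $U_t(\pi)$ be the optimal expected reward minus $tW$. We suppress the dependence on $W$. With $U_0=0$ and $v_t(j)=U_t(b_j)$,
$$A_t(\pi)=|\pi|-W+\mathrm E_\pi v_{t-1}(X),\qquad U_t(\pi)=\max\{A_t(\pi),\,U_{t-1}(T\pi)\}. \tag{2}$$
Unrolling the passive decisions gives
$$U_{t-1}(T\pi)=\max\{0,\ A_{t-k}(T^k\pi):1\le k\le t-1\}. \tag{3}$$
If $F$ is symmetric and affine in each belief, as $A_s\circ T^k$ is, then
$$F(\pi)=\mathrm E_\pi F(e_X). \tag{4}$$

*Indexability*: The advantage of the active decision is
$$\Delta_t(\pi)=A_t(\pi)-U_{t-1}(T\pi).$$
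As in [2, Lemma 9], the project is *indexable at horizon $t$* if every $\pi$ has an index $I(t,\pi)$ such that $\Delta_t(\pi)>0$ for $W<I(t,\pi)$ and $\Delta_t(\pi)<0$ for $W>I(t,\pi)$.

*Reversal*: There is a *reversal at horizon $t$* if, for some $\pi$, $\Delta_t(\pi)$ is negative at one subsidy and positive at a larger one. A reversal violates indexability under every tie-breaking convention.

We begin with some elementary properties. Part (b) below is Lemma 7 of [2], and part (c) appears in the proof of Lemma 8 there.

**Lemma 1.**

*(a) $U_t$ and $A_t$ are nondecreasing in $t$. In each belief, $U_t$ is nondecreasing and $A_t$ is strictly increasing. In $W$, both are continuous and piecewise linear with finitely many pieces, $U_t$ is nonincreasing, and the slopes of $A_t$ are at most $-1$.*

*(b) $\Delta_t(\pi)\ge|\pi|-W$.*

*(c) If $W\ge2p$, then $U_t(T\pi)=0$ for all $t$ and $\pi$.*

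*(d) If $W\le2p$ and $v_{t-1}(1)=0$, then $v_s(0)=v_s(1)=0$ and $v_s(2)=(2p-W)n_s$ for $s\le t-1$. Moreover,*
$$A_s(\pi)=|\pi|-W+(2p-W)\,n_{s-1}\pi_1\pi_2,\qquad 1\le s\le t. \tag{5}$$

*Proof.* Parts (a) and (c) follow by induction from (2), using $|T\pi|\le2p$ for (c). By (4), every term of (3) is at most $\mathrm E_\pi v_{t-1}(X)$, which gives (b). In (d), the values $v_s(0)$ and $v_s(1)$ vanish by (a). Part (b) then gives $v_s(2)=A_s(b_2)=2p-W+p^2v_{s-1}(2)$, and both formulas follow. □

# 3 When the Project Is Not Indexable

Suppose it is optimal to wait although the expected number of ON channels is falling. Under (5), waiting must then lead to more active intervals than serving at once. A larger subsidy therefore favors serving at once. To make this precise, we first locate a state of indifference.

**Lemma 2.** *Let $t\ge3$ and suppose $(C_t)$ fails. There are $W^*\in(1,2p)$ and $\pi=(1,y)$ such that $v_{t-1}(1)=0$ for all $W$ near $W^*$, and $A_t(\pi)=U_{t-1}(T\pi)>0$ at $W^*$.*

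*Proof.* Failure of $(C_t)$ forces $p>1/2$. The function
$$G(W)=\max_{1\le k\le t-1}A_{t-k}(T^ke_1)$$
is continuous and strictly decreasing, and $v_{t-1}(1)=\max\{G,0\}$.

If $G(1)\le0$, then (5) applies at $W=1$ and gives
$$A_{t-1}(b_1)=p+r-1+(2p-1)n_{t-2}\,pr>0,$$
a contradiction. Also $G(2p)=\max_k|T^ke_1|-2p<0$. Hence $G$ has a zero $W_1\in(1,2p)$, and (5) holds on $[W_1,2p]$.

At $W_1$ we have $A_t(1,0)=1-W_1<0<A_t(1,1)$. So $A_t(1,y_0)=0$ for some $y_0\in(0,1)$. Strict monotonicity in the beliefs gives $U_{t-1}(T(1,y_0))>G(W_1)=0$.

Choose $W^*\in(W_1,2p)$ so close to $W_1$ that $U_{t-1}(T(1,y_0))>0$ and $\Delta_t(1,y_0)<0$ still hold. Since $\Delta_t(1,1)\ge2-W^*>0$, there is $y\in(y_0,1)$ with $\Delta_t(1,y)=0$. By monotonicity, $U_{t-1}(T(1,y))>0$. □

**Proposition 3.** *If $p+r\le1$, there is a reversal at every horizon $t\ge3$ at which $(C_t)$ fails. If $p+r>1$, there is a reversal at every sufficiently large horizon.*

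*Proof.* If $p+r>1$, then $(C_t)$ fails for all $t\ge3$. In either case, take $W^*$ and $\pi=(1,y)$ from Lemma 2. By (3) and (5), for $W$ near $W^*$,
$$\Delta_t(\pi)=\min_{1\le k\le t-1}\Bigl[(1-\rho^k)(|\pi|-2\omega)-(2p-W)c_k\Bigr],$$
where $c_k=n_{t-k-1}T^k(1)T^k(y)-n_{t-1}y$ does not depend on $W$.

Suppose $|\pi|>2\omega$. Every bracket that vanishes at $W^*$ then has $c_k>0$, so it is strictly increasing in $W$. The other brackets are positive near $W^*$. Hence $\Delta_t(\pi)$ is negative just below $W^*$ and positive just above it, which is a reversal.

It remains to show that $|\pi|>2\omega$. If $p+r\le1$, then $2\omega\le1<|\pi|$.

Let $p+r>1$, and suppose $y\le2\omega-1$. Apply (5) to the inequalities $A_t(\pi)>0$ and $A_{t-k}(T^ke_1)\le0$, with $k=\lfloor t/2\rfloor$. This gives
$$\frac{2(p-\omega)}{1+n_\infty(2\omega-1)}<2p-W^*\le\frac{2p-|T^ke_1|}{1+n_{t-k-1}T^k(1)T^k(0)}.$$
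As $t\to\infty$, the right side tends to $2(p-\omega)/(1+n_\infty\omega^2)$. This limit is smaller than the left side, because $\omega^2>2\omega-1$. So $y>2\omega-1$ for all large $t$. □

A reversal can also occur at a state produced by ordinary feedback.

**Example 4.** Let $p=0.9$, $r=0.07$ and $t=4$. Take $\pi=b_1$, the state following one ACK and one NACK. Then $Tb_1=(0.817,\,0.1281)$.

Let $1.06\le W\le1.8$. Successive use of (3) and (5) gives $v_1(1)=v_2(1)=v_3(1)=0$, and shows that $A_2(T^2b_1)$ and $A_1(T^3b_1)$ are negative. Further,
$$A_4(b_1)=0.97-W+0.1553643\,(1.8-W),$$
$$A_3(Tb_1)=0.9451-W+0.189430437\,(1.8-W).$$

| $W$ | $A_4(b_1)$ | $U_3(Tb_1)$ | Optimal decision |
|---|---|---|---|
| 1.06 | 0.024969… | 0.025278… | passive |
| 1.08 | 0.001862… | 0.001489… | active |

# 4 When the Project Is Indexable

In Lemmas 5–10 we fix $m\ge3$, assume $(C_m)$, and let $W<2p$. Condition $(C_m)$ implies $p+r<1$. Indeed, its third term is positive if $p>1/2$, and otherwise $r<p\le1/2$. Hence $\omega<1/2$.

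## 4.1 Structure of the $W$-Subsidy Policy

Let $\mu_j=P_{(\omega,\omega)}(j)$ and $\lambda_j=\lambda_j(\pi)=P_\pi(j)/\mu_j$. We have $P_\pi(1)^2\ge4P_\pi(0)P_\pi(2)$, with equality when $\pi_1=\pi_2$. Therefore $\lambda_1\ge\min\{\lambda_0,\lambda_2\}$. Define
$$K=\{\pi:\lambda_2>\lambda_0\}=\{\pi:\ q^2\pi_1\pi_2>r^2(1-\pi_1)(1-\pi_2)\}.$$
The smallest of the three ratios is $\lambda_0$ on $K$, and $\lambda_2$ off $K$. Since $\mathrm E_\pi g(X)=\sum_j\lambda_j\mu_jg(j)$, it follows that
$$\pi\in K,\quad g(1)\ge0,\quad g(2)>0,\quad \sum_j\mu_jg(j)\ge0\quad\Longrightarrow\quad \mathrm E_\pi g(X)>0. \tag{6}$$

**Lemma 5.** *$K$ contains $b_1$ and $b_2$, and $T(K)\subseteq K$.*

*Proof.* Let $\kappa(\pi)=q^2\pi_1\pi_2-r^2(1-\pi_1)(1-\pi_2)$. Then
$$\kappa(b_1)=qr\rho(1-p-r)>0,\qquad \kappa(b_2)=q^2(p^2-r^2)>0.$$
By (4), $\kappa(T\pi)=\mathrm E_\pi\kappa(b_X)$ and $\sum_j\mu_j\kappa(b_j)=\kappa(\omega,\omega)=0$. Now apply (6). □

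For $t\ge2$, the gain from serving now instead of one interval later is
$$A_t(\pi)-A_{t-1}(T\pi)=\mathrm E_\pi g_t(X),\qquad g_t(j)=j-W+v_{t-1}(j)-A_{t-1}(b_j). \tag{7}$$
Note that $g_t(j)\ge j-W$.

**Lemma 6.** *Let $1\le t\le m$.*

*(a) If $W\ge1$, then $v_{t-1}(1)=0$.*

*(b) If $\pi\in K$, then $U_t(\pi)=\max\{A_t(\pi),0\}$. If also $t\ge2$, then $A_t(\pi)>A_{t-1}(T\pi)$.*

*(c) If $t\ge2$, $\pi\notin K$ and $A_{t-1}(T\pi)>0$, then $v_{t-1}(1)>0$.*

*Proof.* We use induction on $t$. The case $t=1$ is immediate, so let $t\ge2$.

(a) Here $1\le W<2p$, and $v_{t-2}(1)=0$ by induction. By (5) and $(C_m)$,
$$A_{t-1}(b_1)=p+r-W+(2p-W)n_{t-2}\,pr\le1-W\le0. \tag{8}$$
Since $b_1\in K$, part (b) at $t-1$ gives $v_{t-1}(1)=0$.

(b) We have $g_t(2)\ge2-W>0$. We also have $g_t(1)\ge0$: this is clear for $W<1$, and follows from (8) for $W\ge1$. Finally,
$$\sum_j\mu_jg_t(j)=A_t(\omega,\omega)-A_{t-1}(\omega,\omega)\ge0.$$
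So (6) gives $A_t(\pi)>A_{t-1}(T\pi)$ on $K$. Since $T\pi\in K$, the formula for $U_t$ follows from that for $U_{t-1}$.

(c) Suppose $v_{t-1}(1)=0$. Put $h(j)=A_{t-1}(b_j)$, so that $h(0)\le h(1)\le0$. By (5), the function
$$f(x)=A_{t-1}\bigl(\omega+x(1-\omega),\ \omega-x\omega\bigr)$$
is concave on $[0,1]$. It satisfies $f(\rho)=h(1)$ and $f(1)-f(\rho)=g_t(1)\ge0$. Concavity gives $f(0)\le f(\rho)\le0$. For $\pi\notin K$ we have $\lambda_0,\lambda_1\ge\lambda_2$, and therefore
$$A_{t-1}(T\pi)=\sum_j\lambda_j\mu_jh(j)\le\lambda_2\sum_j\mu_jh(j)=\lambda_2f(0)\le0.$$
This proves the contrapositive. □

We can now identify where it may pay to postpone service.

**Lemma 7.** *If $t\le m$ and $\Delta_t(\pi)\le0<U_{t-1}(T\pi)$, then $\pi\notin K$, $v_{t-1}(1)>0$ and $W<1$.*

*Proof.* We use induction on $t$. The hypothesis cannot hold at $t=1$.

If $\pi\in K$, Lemmas 5 and 6(b) give $U_{t-1}(T\pi)=A_{t-1}(T\pi)<A_t(\pi)$, a contradiction. So $\pi\notin K$.

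If $A_{t-1}(T\pi)>0$, then $v_{t-1}(1)>0$ by Lemma 6(c). Otherwise $(t-1,T\pi)$ satisfies the hypothesis, and $v_{t-1}(1)\ge v_{t-2}(1)>0$ by induction. Lemma 6(a) now gives $W<1$. □

The next lemma shows that a later double NACK cannot lead to an earlier return to service.

**Lemma 8.** *Let $W<1$. If $\Delta_t(y,y)\le0$ and $0\le y'<y$, then $\Delta_t(y',y')<0$.*

*Proof.* Let $F(\pi)$ be a term of (3) that attains the maximum at $(y,y)$, and put $g(j)=A_t(e_j)-F(e_j)$. Then $\Delta_t(\pi)\le\mathrm E_\pi g(X)$ for all $\pi$, with equality at $(y,y)$.

For $j=1,2$ we have $g(j)\ge\Delta_t(e_j)\ge j-W>0$. In particular $y<1$. With $x=y/(1-y)$,
$$(1-y)^{-2}\,\mathrm E_{(y,y)}g(X)=g(0)+2g(1)x+g(2)x^2.$$
The right side is strictly increasing in $x\ge0$. Hence $\mathrm E_{(y',y')}g(X)<0$. □

## 4.2 An Inequality for Channel Excursions

Let $\theta=2/(2-\omega)$, the stationary mean of $X$ given $X\ne0$. Then $1<\theta<4/3$, and
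$$(\theta-1)\mu_1=(2-\theta)\mu_2=\theta\,\frac{\omega r}{q}\,\mu_0. \tag{9}$$

The number of ON channels is a Markov chain $(X_i)_{i\ge0}$ that moves from $j$ according to $P_{b_j}$. It is reversible with respect to $\mu$, because each channel is reversible. Write $\mathrm P^j$ and $\mathrm E^j$ for the chain started at $j$, and define
$$\zeta=\min\{i\ge1:X_i=0\},\qquad H_j(l)=\mathrm P^j(\zeta>l),$$
$$L_l=\theta H_0(l)-\mathrm E^0\sum_{i=1}^l(\theta-X_i)\mathbf 1\{i<\zeta\}.$$

**Lemma 9.** *For $0\le l\le m-1$,*
$$L_l>\max\{\theta-2p,0\}\;n_\infty\;\mathrm P^0(\zeta>l,\ X_l=2). \tag{10}$$

*Proof.* For $l=0$ this reads $\theta>0$. Let $l\ge1$. Time reversal gives
$$\mu_0\,\mathrm P^0(X_i=j,\ \zeta>i)=\mu_j\,\mathrm P^j(\zeta=i),\qquad j=1,2.$$
Summing over $i\le l$ and using (9), we obtain
$$L_l=\theta\Bigl[H_0(l)-\frac{\omega r}{q}\bigl(H_2(l)-H_1(l)\bigr)\Bigr].$$

Put $u_l=2-H_2(l)/H_1(l)$, so that $u_0=1$. With $h=H_1(l-1)$ and $u=u_{l-1}$, conditioning on the first step gives
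$$H_0(l)=hr(2-ru),\qquad H_1(l)=h(p+r-pru),\qquad H_2(l)-H_1(l)=h\rho(1-pu).$$
If $u\in[0,1]$, it follows that
$$0\le1-u_l=\frac{\rho(1-pu)}{p+r(1-pu)}\le1-pu.$$
By induction, $p^l\le u_l\le1$ for all $l$. We also have
$$L_l=\theta H_0(l)(1-R),\qquad R=\frac{\omega\rho(1-pu)}{q(2-ru)}.$$
We consider two cases.

*When $p\ge2/3$:* The right side of (10) is zero, so we need $R<1$. Let $n=n_{m-2}$. Since $l\le m-1\le2(m-2)$,
$$1-pu\le1-p^l\le1-p^{2(m-2)}=q(1+p)n.$$
Thus $R\le p(1+p)n\,\omega/(2-r)$. Condition $(C_m)$ says that $q/r\ge1+p(2p-1)n$. Hence
$$\frac{2-r}{\omega}=2+\frac{2q}{r}-(q+r)>3+2p(2p-1)n=p(1+p)n+3(1-pqn).$$
As $pqn<p/(1+p)<1$, this proves $R<1$.

*When $p<2/3$:* We have $\omega<1/2$, $\rho/q<2$ and $(1-pu)/(2-ru)\le1/2$. So $R<1/2$, and $L_l>\theta H_0(l)/2$.

Both coordinates of each $b_j$ are below $2/3$, so $P_{b_j}(2)\le P_{b_j}(1)$. Conditioning on the last step gives $\mathrm P^0(\zeta>l,\ X_l=2)\le H_0(l)/2$. Also $(\theta-2p)n_\infty\le\theta$, because $\theta p\le2$. The right side of (10) is therefore at most $\theta H_0(l)/2$. □

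## 4.3 The Indexability Criterion

For a piecewise linear function $f$ of $W$ with right derivative $\partial^+f$, define
$$\hat f=-(\theta-W)\,\partial^+f-f.$$
This operation is linear, depends only on the values of $f$ on a right neighborhood of $W$, and sends $j-W$ to $\theta-j$. It thus counts each active interval with the signed weight $\theta-X$.

If some $U_s(\pi)$ is zero at $W$, it is zero at all larger subsidies, and so $\hat U_s(\pi)=0$.

**Lemma 10.** *Let $W<\min\{1,2p\}$ and $1\le t\le m$. If $\Delta_t(\pi)\le0$, then $\hat\Delta_t(\pi)>0$.*

*Proof.* We use induction on $t$. On a right neighborhood of $W$, $U_s(\pi')$ coincides either with $A_s(\pi')$ or with $U_{s-1}(T\pi')$. In the second case $\Delta_s(\pi')\le0$. The induction hypothesis therefore implies
$$\hat U_s(\pi')\le\hat A_s(\pi')\qquad\text{for all }\pi'\text{ and }1\le s<t. \tag{11}$$

Let $\Delta_t(\pi)\le0$. If $U_{t-1}(T\pi)=0$, then $\hat\Delta_t(\pi)=\hat A_t(\pi)\ge\theta-W>0$. This covers $t=1$. Otherwise Lemma 7 gives $\pi\notin K$ and $v_{t-1}(1)>0$.

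Whenever $2\le s\le t$ and $v_{s-1}(1)>0$, Lemmas 1(b), 5 and 6(b) give $v_{s-1}(j)=A_{s-1}(b_j)$ near $W$ for $j=1,2$. For such $s$,
$$\hat v_{s-1}(j)=\hat A_{s-1}(b_j),\qquad \hat g_s(j)=\theta-j,\qquad j=1,2. \tag{12}$$
By (11), (7), (12) and (9),
$$\hat\Delta_t(\pi)\ge\mathrm E_\pi\hat g_t(X)=\mu_0\lambda_0\,\hat g_t(0)+(\theta-1)\mu_1(\lambda_1-\lambda_2).$$
Since $\pi\notin K$, we have $\lambda_1\ge\lambda_2$. If $\lambda_0=0$, then $\lambda_2=0<\lambda_1$. It therefore suffices to prove
$$\hat g_t(0)=\theta+\hat v_{t-1}(0)-\hat A_{t-1}(b_0)>0. \tag{13}$$

*When $v_{t-1}(0)>0$:* By (3), there is $k\in\{1,\dots,t-1\}$ with $v_{t-1}(0)=A_{t-k}(T^ke_0)$ on a right neighborhood of $W$. Both coordinates of $T^{k-1}e_0$ are below $\omega$, so this state is outside $K$. Lemma 6(c) gives $v_{t-k}(1)>0$. Hence (12) applies to $s=t-i$ for $1\le i<k$. Telescoping (7),
$$\hat A_{t-1}(b_0)-\hat v_{t-1}(0)=\mathrm E^0\sum_{i=1}^{k-1}\hat g_{t-i}(X_i). \tag{14}$$

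We split this sum at $\zeta$. The terms with $i<\zeta$ equal $\theta-X_i$. Given $\zeta=j\le k-1$, the Markov property and (7) show that the remaining terms have expected sum
$$\hat A_{t-j}(e_0)-\hat A_{t-k}(T^{k-j}e_0)=\theta+\hat U_{t-j-1}(Te_0)-\hat A_{t-k}(T^{k-j}e_0). \tag{15}$$

For $1\le i<k$, the choice of $k$ gives
$$A_{t-i}(T^ie_0)\le A_{t-k}(T^ke_0)\le U_{t-i-1}(T^{i+1}e_0),$$
so $\Delta_{t-i}(T^ie_0)\le0$. By Lemma 8, $\Delta_{t-i}(T^{i-j}e_0)<0$ for $j<i<k$. Consequently $U_{t-j-1}(Te_0)=U_{t-k}(T^{k-j}e_0)$ near $W$.

By (11), the quantity (15) is then at most $\theta$. So (14) is at most
$$\mathrm E^0\sum_{i=1}^{k-1}(\theta-X_i)\mathbf 1\{i<\zeta\}+\theta\,\mathrm P^0(\zeta\le k-1)=\theta-L_{k-1}.$$
Thus $\hat g_t(0)\ge L_{k-1}$, which is positive by Lemma 9.

*When $v_{t-1}(0)=0$:* Now $\hat v_s(0)=0$ for all $s\le t-1$. Let $l$ be the largest $i\in\{1,\dots,t-1\}$ with $v_{t-i}(1)>0$. Then $v_{t-l-1}(1)=0$ at $W$ and at all larger subsidies. Lemma 1(d) gives
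$$\hat v_{t-l-1}(1)=0,\qquad \hat v_{t-l-1}(2)=(\theta-2p)n_{t-l-1}.$$
Iterate the identity $\hat A_s(b_j)=\mathrm E^j[\theta-X_1+\hat v_{s-1}(X_1)]$ for $l$ steps, using (12). The result is
$$\hat A_{t-1}(b_0)=\mathrm E^0\sum_{i=1}^{l}(\theta-X_i)\mathbf 1\{i\le\zeta\}+(\theta-2p)\,n_{t-l-1}\,\mathrm P^0(\zeta>l,\ X_l=2).$$
The first term equals $\theta-L_l$. The second is less than $L_l$ by Lemma 9. This proves (13) in the second case as well. □

We can now state the main result.

**Theorem 11.** *Let $0<r<p<1$.*

*(a) The project is indexable at horizons 1 and 2. If $m\ge3$ and $(C_m)$ holds, it is indexable at every horizon $t\le m$.*

*(b) If $p+r\le1$ and $t\ge3$, it is indexable at horizon $t$ if and only if $(C_t)$ holds.*

*(c) It is indexable at every horizon if and only if*
$$r\le\frac{(1-p)^2(1+p)}{1-p+p^2}.$$
*Otherwise there is a reversal at every sufficiently large horizon.*

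*Proof.* (a) By Lemma 1, $\Delta_t(\pi)$ is positive for $W<0$ and negative for $W>2$. It therefore suffices to show that if $\Delta_t(\pi)\le0$ at one subsidy, then $\Delta_t(\pi)<0$ at all larger subsidies.

For $t=1$ we have $\Delta_1(\pi)=|\pi|-W$. For $t=2$,
$$\partial^+\Delta_2(\pi)=-1-P_\pi(|b_X|>W)+\mathbf 1\{\mathrm E_\pi|b_X|>W\}.$$
This is negative, since the probability is positive whenever the indicator equals one.

Now assume $(C_m)$, let $t\le m$, and put
$$\varphi(W)=\frac{\Delta_t(\pi)}{\theta-\min\{W,1\}}.$$
The denominator is positive and nonincreasing. We claim that $\partial^+\varphi<0$ wherever $\varphi\le0$.

If $U_{t-1}(T\pi)=0$, then $\partial^+\Delta_t(\pi)\le-1$, and the claim follows from the quotient rule. Otherwise Lemmas 1(c) and 7 give $W<\min\{1,2p\}$. Lemma 10 then gives
$$\partial^+\varphi=-\frac{\hat\Delta_t(\pi)}{(\theta-W)^2}<0.$$

Suppose $\varphi(W_0)\le0\le\varphi(W')$ with $W_0<W'$. By the claim, the minimum of $\varphi$ on $[W_0,W']$ is negative. It is attained at an interior point, where $\partial^+\varphi\ge0$. This contradicts the claim and proves (a).

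(b) This follows from (a) and Proposition 3.

(c) If $p\le1/2$, every $(C_m)$ holds. So does (1), because $r<p$ and
$$(1-p)^2(1+p)-p(1-p+p^2)=1-2p\ge0.$$
If $p>1/2$, the left side of $(C_m)$ increases with $m$ to $p+r+(2p-1)pr/(1-p^2)$. This limit is at most 1 exactly when (1) holds, and in that case (a) applies. If (1) fails, then $(C_t)$ fails for all large $t$, and Proposition 3 applies. □

# 5 Structure of the Index Policy

Proposition 11 of [2] states that, under indexability, $I(t,\pi)=|\pi|$ when $|\pi|\notin(2r,2p)$, and $|\pi|\le I(t,\pi)<2p$ otherwise. Theorem 11 supplies its hypothesis under $(C_m)$. The results of Section 4.1 also give exact values, in the ratio form familiar from the Gittins index [9].

For $0\le l\le t-1$, consider the following policy. It starts active in state $\pi$ with $t$ intervals remaining. It stays active until it receives two NACKs in one interval, or exactly one NACK in an interval later than the $l$-th. It then remains passive. Let $S_l$ be its expected number of ACKs and $N_l$ its expected number of active intervals.

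**Proposition 12.** *Assume $(C_m)$ for some $m\ge3$. Let $t\le m$ and $|\pi|<2p$.*

*(a) If $\pi\in K$, then $I(t,\pi)=\max_{0\le l\le t-1}S_l/N_l$.*

*(b) Let*
$$J=\frac{\pi_1+\pi_2+2p\,n_{t-1}\pi_1\pi_2}{1+n_{t-1}\pi_1\pi_2}.$$
*If $J\ge1$, and in particular if $|\pi|\ge1$, then $I(t,\pi)=J$.*

*Proof.* (a) Let $W$ be the unique zero of $A_t(\pi)$. We have $W<2p$, since $A_t(\pi)=|\pi|-2p<0$ at subsidy $2p$. By Lemma 6(b), $U_t(\pi)=0$. Hence $U_{t-1}(T\pi)=0$ and $\Delta_t(\pi)=0$, so $W=I(t,\pi)$.

Monotonicity gives $v_{t-1}(0)=0$. It is therefore optimal to stop for good after two NACKs. By Lemma 1(b), it is optimal to continue after two ACKs. After exactly one NACK in the $i$-th interval, Lemma 6(b) shows that it is optimal to continue if $v_{t-i}(1)>0$, and otherwise to stop for good.

Since $v_s(1)$ is nondecreasing in $s$, one of the policies defined above attains $A_t(\pi)$. Thus $\max_l(S_l-WN_l)=0$, which gives the formula.

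(b) We have $|\pi|\le J<2p$. At $W=J\ge1$, Lemma 6(a) and (5) give $A_t(\pi)=0$. Lemma 7 rules out $U_{t-1}(T\pi)>0$. Hence $\Delta_t(\pi)=0$. □

By Lemma 5, $K$ contains $T^kb_1$ and $T^kb_2$ for all $k\ge0$. Part (a), together with $I(t,b_2)=2p$, therefore gives the index of every pair whose users were last served together and returned at least one ACK.

Part (b) shows how the index departs from the greedy ranking. For $t\ge2$ and a fixed sum $\pi_1+\pi_2\in[1,2p)$, the index is strictly increasing in $\pi_1\pi_2$. Among such pairs, which the greedy policy ranks equally, the index policy prefers the one with the most balanced beliefs.

# 6 Conclusion

For channels with $0<r<p<1$, the indexability conjecture of Murugesan and Schniter holds at all horizons exactly in the region (1). Outside that region, at all long horizons, a larger subsidy can turn a strictly passive state into a strictly active one. When $p+r\le1$, condition $(C_t)$ decides each horizon $t\ge3$ separately. When $p+r>1$, we have not determined which short horizons remain indexable. The throughput of the index policy relative to the optimal two-cell schedule also remains open.
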